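# A Square-Root Law for Reasoning with Randomly Cut Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting the least surprising of a few independent samples has been observed to match Power Sampling, an MCMC method that repeatedly cuts a sequence and resamples its suffix. We study how far this equivalence can extend. On every language model, $N$ resampling steps with i.i.d. cut positions generate a given sequence of proposal surprisal $S>\sqrt N$ with probability at most $\exp(-(S-\sqrt N)^2/S)$, whatever the acceptance rule. For fixed-length outputs, the blocks used by Power Sampling raise the threshold $\sqrt N$ by a factor below two. For each fixed number of blocks, Power Sampling attains the exponent of our bound on explicit binary models. We also show that $e^{(\sqrt2+o(1))\sqrt N}$ independent samples match the surprisal rate of one-block Power Sampling with high probability on every fixed-length model, and that some models require $e^{(1-o(1))\sqrt N}$. Finally, when the cuts are fixed in advance, the largest surprisal at which a given sequence can be found is $(\pi^2/6+o(1))N/\log N$. A left-to-right sweep attains this on suitable models.

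## 1 Introduction

A base language model can reason better when it is sampled differently. The Power Sampling method of Karan & Du (2026) targets the annealed distribution $p_\alpha\propto p^\alpha$. It cuts the current sequence at a uniformly random position, regenerates the suffix, and applies the Metropolis-Hastings test.

Anonymous (2026) reported that a much simpler method performs about as well: draw a few independent samples and keep the one with the smallest surprisal per token. That paper supports the observation with a no free lunch theorem. For every algorithm making $N$ probability queries, some distribution on length-$T$ sequences has a mode of mass $\beta$ that the algorithm finds with probability at most $N\beta+2^{-T}$.

This theorem concerns a worst-case distribution, on which all methods do badly. It does not limit the advantage of MCMC on a model with helpful structure, or when an external reward is available. We therefore ask:

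*On the model most favorable to it, how much can MCMC gain over independent sampling?*

We measure the gain in surprisal under the proposal distribution. Independent sampling finds a target of surprisal $S$ only when $S$ is at most about $\log N$. Our contributions are as follows.

- We prove a no free lunch theorem that holds on every model and for every acceptance rule, including rules that consult a verifier. With i.i.d. cuts, finding a given sequence takes at least about $S^2$ steps, and finding a given set takes at least about $S^2/2$. Versions of both bounds cover blocks, variable lengths and weighted cuts.
- We show that the bound for a single sequence is sharp for Power Sampling with any fixed number of blocks. On one example, it finds the mode in $N$ steps while independent sampling at any positive temperature needs $2^{(1-o(1))\sqrt{2N}}$ samples.
- We determine the threshold for a single sequence when the cuts follow an arbitrary schedule chosen in advance. An evenly spaced sweep attains it, at essentially the token cost of uniform cuts.

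| Choice of cuts | Threshold surprisal | Proved in |
|---|---|---|
| None (best-of-$N$) | $\log N$ | elementary |
| Uniform, or the best i.i.d. law | $\sqrt N$ | Theorems 4.1, 5.1 |
| Power Sampling, fixed length, $M$ blocks | $\kappa_M\sqrt N$, with $1\le\kappa_M<2$ | Theorems 4.1, 5.1 |
| Best schedule fixed in advance | $\frac{\pi^2}{6}N/\log N$ | Proposition 6.1, Theorem 6.1 |
| Fully adaptive | $N$ | end of Section 6 |

Table 1: Thresholds for finding a given sequence as $N\to\infty$. Above $1+\varepsilon$ times the threshold, the success probability tends to zero on all models. At $1-\varepsilon$ times the threshold, it tends to one on some models.

## 2 Related Work

The empirical comparison between MCMC and best-of-$N$ is unsettled. Talwar et al. (2026) find that power samplers fail to converge at practical budgets and that simple selection recovers much of their benefit. Zhou et al. (2026) find that entropy-guided cuts usually outperform best-of-$N$ at matched token cost. They also prove, in a stylized tree model, that uniform-cut mixing can scale with the number of tokens while entropy-cut mixing scales with the number of decisions. Our bounds assume nothing about the model and depend on the surprisal of the target. They also apply to reward-driven suffix resampling such as that of Faria et al. (2024).

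Independent sampling is well understood. Huang et al. (2024) analyze it as a way of finding likely sequences, and Beirami et al. (2024) bound its divergence from the base model by about $\log N$. At the other extreme, Azarmehr et al. (2026) characterize optimal algorithms that rewind to any chosen state. They give a path with a trap on which adaptive rewinding takes $2n$ steps and independent trajectories take $\Omega(2^n)$. Our examples build such a path into a language model so that the Metropolis-Hastings test follows it. Our main subject is the range between these extremes, where the algorithm cannot choose its cuts freely.

Several ideas come from elsewhere. Writing a hitting time as a sum of geometric waits over independently visited levels is standard for the LeadingOnes problem (Böttcher et al., 2010; Doerr, 2019). The constants in Theorem 4.2 have counterparts for increasing subsequences of a random permutation. Their expected number is $e^{(2+o(1))\sqrt N}$ (Lifschitz & Pittel, 1981), and the best online selection has length about $\sqrt{2N}$ (Samuels & Steele, 1981). Section 6 reduces to covering by random intervals, a classical topic (Janson, 1983). Our proofs do not invoke these results.

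## 3 Background and Preliminaries

Sequences are over a finite vocabulary and are padded after the stop token to a common length $T$. We write $x_{\le c}$ for the first $c$ tokens of $x$ and $|x|$ for its unpadded length. A model has *fixed length* if $|x|=T$ always. Logarithms are natural.

### 3.1 Surprisal

Let $p$ be the base model. Let $q$ be the *proposal*, the autoregressive distribution from which tokens are actually drawn. The *surprisal* of a set $G$ of sequences is $-\log q(G)$, and likewise for a single sequence. The *surprisal rate* of $x$ is $\mathrm{SR}_p(x)=-\frac1{|x|}\log p(x)$. Min surprisal rate sampling draws independent sequences from $q$ and returns one that minimizes $\mathrm{SR}_p$.

Our impossibility results allow any $q$. Our examples use the proposal shared by the experiments of Karan & Du (2026) and Anonymous (2026). For a fixed $\alpha>1$, it is

$$q(a\mid u)=\frac{p(a\mid u)^\alpha}{Z(u)},\qquad Z(u)=\sum_a p(a\mid u)^\alpha .$$

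### 3.2 Power Sampling via MCMC

A Metropolis-Hastings step from $x$ with cut $c$ draws $y\sim q(\cdot\mid x_{\le c})$. It moves to $y$ with probability $\min\{1,W(y)/W(x)\}$, where

$$W(x)=\frac{p(x)^\alpha}{q(x)}=\prod_t Z(x_{<t}).\tag{1}$$

On a fixed-length model with $T=MB$, *Power Sampling with $M$ blocks* runs in stages $j=1,\dots,M$. Stage $j$ first extends the current sequence by $B$ tokens drawn from $q$. It then takes $N/M$ Metropolis-Hastings steps on sequences of length $jB$, each with a cut uniform on $\{0,\dots,jB-1\}$. Thus $N$ always denotes the total number of steps.

## 4 No Free Lunch on Any Model

We first define a class of algorithms that leaves the acceptance rule completely free.

**Definition 4.1 (Resampler).** An $N$-step *resampler* draws $y^0\sim q$. In step $i=1,\dots,N$ it chooses a *base* $z$ among $y^0,\dots,y^{i-1}$, then a cut $c_i\in\{0,\dots,T-1\}$, and draws $y^i\sim q(\cdot\mid z_{\le c_i})$. It *finds* a set $G$ if some $y^i$ lies in $G$. Its choices may be randomized and may use the history and full knowledge of $p$, $q$ and $G$.

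The only restriction we impose is on how precisely the cuts can be aimed.

**Definition 4.2 (Cut Budget).** A resampler has *cut budget* $D>0$ if there are numbers $a_i\ge0$ and a function $b\ge0$ on prefixes such that

$$\Pr[c_i=c\mid\text{history},z]\le a_i\,b(z_{\le c}),\qquad \sum_{i=1}^Na_i\le D,\qquad \sum_{c<T}b(x_{\le c})\le1\ \text{ for all }x.$$

**Proposition 4.1 (Budgets of Common Samplers).**

1. *Cuts drawn afresh from one fixed law have budget $N$.*
2. *On a fixed-length model, Power Sampling with $M$ blocks is a resampler with budget $\kappa_M^2N$, where $\kappa_M=M^{-1/2}\sum_{j\le M}j^{-1/2}<2$.*
3. *Suppose each cut is drawn from an initial range of positions with probability proportional to weights $\omega(z_{\le c})\in\{0\}\cup[1,R]$. Then the budget is $N(1+\log(RT))$. With $R=1$, this covers cuts that are uniform over a variable current length.*

*Proof.* For (1), let $a_i=1$ and let $b$ be the cut law.

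For (2), generate every proposal to length $T$, but hide the tokens beyond position $jB$ during stage $j$. No decision depends on the hidden tokens, so revealing the next block is distributed as a fresh extension. The algorithm is therefore a resampler. Let $A=\sum_{j\le M}j^{-1/2}$ and $j(c)=\lfloor c/B\rfloor+1$. Set $b(z_{\le c})=1/(AB\sqrt{j(c)})$, and set $a_i=A/\sqrt j$ during stage $j$. Every possible cut has $j(c)\le j$, so $a_ib\ge1/(jB)$. The values of $b$ sum to $1$, and $\sum_ia_i=A^2N/M$.

For (3), write $\omega_c=\omega(z_{\le c})$. A cut with $\omega_c>0$ has probability at most $\omega_c/(\omega_0+\dots+\omega_c)$. The first of these ratios is $1$, and each later one is at most the corresponding increase in $\log(\omega_0+\dots+\omega_c)$. Their sum is at most $1+\log(RT)$. Take $a_i$ equal to this bound, and divide the ratios by it to obtain $b$. ∎

### 4.1 Finding a Mode

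Fix a sequence $x^*$ with $q(x^*)>0$. Put $S_t=-\log q(x^*_{\le t})$ and $S=S_T$. Set $c_0=0$, and call step $i$ *on track* if the prefix it keeps is $x^*_{\le c_i}$. Step $0$ is on track.

An on-track step reproduces the first $t\ge c_i$ tokens of $x^*$ with probability $e^{-(S_t-S_{c_i})}$. Let $E_0,\dots,E_N$ be independent exponential variables of mean one. We can generate each on-track step so that

$$y^i_{\le t}=x^*_{\le t}\iff S_t\le S_{c_i}+E_i ,\tag{2}$$

using fresh randomness for the rest of $y^i$. The base and cut of step $i$ are chosen before $E_i$ is drawn, and they depend on earlier $E_j$ only through the history. Define the *frontier* $F_i$ as the maximum of $S_{c_j}+E_j$ over the on-track steps $j\le i$.

**Lemma 4.1.** *If one of $y^0,\dots,y^i$ begins with $x^*_{\le t}$, then $S_t\le F_i$. In particular, an on-track step $i\ge1$ has $S_{c_i}\le F_{i-1}$, and finding $x^*$ requires $F_N\ge S$.*

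*Proof.* Let $y^j$ be the first sequence that begins with $x^*_{\le t}$. If $j\ge1$, its base does not begin this way, so $c_j<t$. Hence step $j$ is on track, and (2) applies. ∎

**Theorem 4.1 (Square-Root Law).** *For every proposal $q$, a resampler with cut budget $D$ finds a given sequence of surprisal $S>\sqrt D$ with probability at most*

$$\exp\left(-\frac{(S-\sqrt D)^2}{S}\right).$$

*Proof.* Define

$$w(f)=\sum_{c<T:\ S_c\le f}b(x^*_{\le c})\,e^{-(f-S_c)},\qquad\text{so that}\quad\int_0^\infty w(f)\,df\le1 .$$

Condition on the past, with $F_{i-1}=f$. By Lemma 4.1, the frontier advances in step $i$ with probability at most $a_iw(f)$. If it advances, then by memorylessness $F_i$ is distributed as $f+E$, where $E$ is exponential with mean one.

Fix $\theta>0$. For $f<S$ let

$$U(f)=\exp\left(-\int_f^S\frac{\theta}{\theta+w(t)}\,dt\right),\qquad V(f)=\frac{w(f)}{\theta+w(f)}\,U(f),$$

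and let $U=V=1$ on $[S,\infty)$. The function $e^{-f}U(f)$ is absolutely continuous with derivative $-e^{-f}V(f)$ almost everywhere. Integrating from $f$ to infinity gives $\mathbb E\,V(f+E)=U(f)$.

For $f<S$ it follows that

$$\mathbb E[V(F_i)\mid\text{past}]\le V(f)+a_iw(f)\big(U(f)-V(f)\big)=(1+\theta a_i)V(f).$$

The bound $(1+\theta a_i)V(f)$ is trivial for $f\ge S$. Since $\mathbb E\,V(F_0)=U(0)$, we obtain

$$\Pr[F_N\ge S]\le\mathbb E\,V(F_N)\le e^{\theta D}U(0).$$

The map $w\mapsto\theta/(\theta+w)$ is convex and decreasing, and the average of $w$ on $[0,S]$ is at most $1/S$. Jensen's inequality gives

$$\Pr[F_N\ge S]\le\exp\left(\theta D-\frac{S^2\theta}{1+S\theta}\right).$$

At $\theta=1/\sqrt D-1/S$ the exponent equals $2\sqrt D-D/S-S=-(S-\sqrt D)^2/S$. ∎

### 4.2 Finding an Arbitrary Set

The correct solutions to a problem form a set, and so do the sequences of low surprisal rate. A set has no single frontier, because the sampler can move between many partly promising prefixes. We replace the frontier by a discounted average of how promising the prefixes of a sequence are.

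**Lemma 4.2.** *For $0<\lambda<1$ there is a continuous $g:[0,1]\to(0,\infty)$ such that $(v+\xi)^\lambda-1\le g(v)\,\xi$ for all $v\in[0,1]$ and $\xi\ge0$, and $\int_0^1g\le\lambda(1+\lambda)/2$.*

*Proof.* Let $\eta_0=(1-\lambda)^{-1/\lambda}$. As $\eta$ runs over $[1,\eta_0]$, the function $v(\eta)=(\eta^{1-\lambda}-(1-\lambda)\eta)/\lambda$ decreases from $1$ to $0$. Define $g(v(\eta))=\lambda\eta^{\lambda-1}$. For $v=v(\eta)$, the tangent to the concave power function at $\eta$ gives

$$(v+\xi)^\lambda\le\eta^\lambda+\lambda\eta^{\lambda-1}(v+\xi-\eta)=1+g(v)\,\xi .$$

Changing variables,

$$\int_0^1g=(1-\lambda)\int_1^{\eta_0}(\eta^{\lambda-1}-\eta^{-1})\,d\eta=1+\frac{1-\lambda}{\lambda}\log(1-\lambda)=\sum_{k\ge1}\frac{\lambda^k}{k(k+1)}\le\frac{\lambda+\lambda^2}{2}.\qquad∎$$

**Theorem 4.2 (Square-Root Law for Sets).** *For every proposal $q$ and every set $G$, a resampler with cut budget $D$ finds $G$ with probability at most $2e^{2\sqrt D}q(G)$. If $G$ has surprisal at least $(1+\varepsilon)\sqrt{2D}$, where $0<\varepsilon<1$, then the probability is also at most $2\exp(-\varepsilon^2\sqrt{2D}/2)$.*

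*Proof.* We may assume $q(G)=e^{-S}>0$. For a prefix $u$ put $h(u)=q(G\mid u)/q(G)$. Along a sample from $q$, this is a martingale started at $1$.

For a sequence $z$, let $t_c=\sum_{j<c}b(z_{\le j})$, so that $t_T\le1$. Define $H_z(t)=h(z_{\le c})$ for $t\in[t_c,t_{c+1})$, and $H_z(t)=h(z)$ for $t\ge t_T$. Fix $\gamma>0$ and set

$$\Phi(z)=1+\int_0^\infty\gamma e^{-\gamma s}H_z(s)\,ds .$$

Every generated $z\in G$ has $\Phi(z)\ge e^{S-\gamma}$.

The time $t_{c+1}$ is determined by $z_{\le c}$. Backward induction on $c$, using the martingale property, therefore shows that for $y\sim q(\cdot\mid z_{\le c})$ and $t\in[t_c,t_{c+1}]$,

$$\mathbb E\int_t^\infty\gamma e^{-\gamma s}H_y(s)\,ds=e^{-\gamma t}h(z_{\le c}).\tag{3}$$

In particular $\mathbb E\,\Phi(y^0)=2$.

Consider step $i$ with base $z$, and define

$$v(t)=\frac1{\Phi(z)}\left(1+\int_0^t\gamma e^{-\gamma s}H_z(s)\,ds\right)\in[0,1].$$

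Suppose the cut is $c$ and the new sequence is $y$. For any $t\in(t_c,t_{c+1})$, the functions $H_y$ and $H_z$ agree on $[0,t]$. So $\Phi(y)/\Phi(z)=v(t)+\xi$, where $\xi\ge0$ has mean $v'(t)/\gamma$ by (3).

Fix $\lambda\in(0,1)$ and write $\Delta=\max\{0,(\Phi(y)/\Phi(z))^\lambda-1\}$. Lemma 4.2 gives

$$\mathbb E[\Delta\mid\text{history},z,c]\le g(v(t))\,v'(t)/\gamma\qquad\text{for all }t\in(t_c,t_{c+1}).$$

The cut $c$ has probability at most $a_i(t_{c+1}-t_c)$. Averaging over $t$ in each interval and summing over $c$,

$$\mathbb E[\Delta\mid\text{history},z]\le\frac{a_i}{\gamma}\int_0^{t_T}g(v(t))\,v'(t)\,dt\le\frac{a_i\lambda(1+\lambda)}{2\gamma}.$$

Let $\Phi_i^*=\max_{j\le i}\Phi(y^j)$. Since $\Phi(z)\le\Phi^*_{i-1}$, we have $(\Phi_i^*)^\lambda\le(\Phi^*_{i-1})^\lambda(1+\Delta)$. Hence $\mathbb E(\Phi_N^*)^\lambda\le2\exp(D\lambda(1+\lambda)/(2\gamma))$. Markov's inequality with $\gamma=\sqrt{(1+\lambda)D/2}$ yields

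$$\Pr[\text{find }G]\le2\exp\left(-\lambda S+\lambda\sqrt{2(1+\lambda)D}\right).$$

The first claim follows as $\lambda\to1$. For the second, take $\lambda=\varepsilon$ and use $\sqrt{1+\varepsilon}\le1+\varepsilon/2$. ∎

This gives a guarantee for min surprisal rate sampling that holds on each model separately.

**Corollary 4.1.** *Fix $0<\varepsilon<1$ and let $n=\lceil e^{(1+2\varepsilon)\sqrt{2D}}\rceil$. With probability $1-o(1)$ as $D\to\infty$, uniformly over $p$ and $q$, the best of $n$ independent samples from $q$ has surprisal rate no larger than that of every sequence generated by a given resampler with cut budget $D$.*

*Proof.* Let $S=(1+\varepsilon)\sqrt{2D}$, and let $r$ be the least value with $q(\mathrm{SR}_p\le r)\ge e^{-S}$. The set $\{\mathrm{SR}_p<r\}$ has surprisal above $S$, so the resampler finds it with probability $o(1)$. The $n$ samples all miss $\{\mathrm{SR}_p\le r\}$ with probability at most $\exp(-ne^{-S})=o(1)$. ∎

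Theorem 4.2 also bears on whether Power Sampling converges, which Anonymous (2026) doubted. If half the mass of $p_\alpha$ lies on a set of large surprisal $S$, then total variation error below $1/4$ requires $D\ge(1-o(1))S^2/2$. For a concrete scale, $16$ blocks of $10$ steps give $\sqrt D\approx21.1$ on a fixed-length model. Any set of surprisal $50$ is then found with probability below $10^{-3}$.

## 5 Models That Attain the Bound

We now construct models on which Power Sampling, with no verifier, meets Theorem 4.1. These models are confident until they make a mistake and uniformly random afterwards.

**Definition 5.1 (Track Model).** A *track model* has vocabulary $\{0,1\}$, fixed length $T$, and decision positions $d_1<\dots<d_K$. Consecutive decisions are at least $\ell\ge1$ apart, and $T-d_K\ge\ell$. After an all-zero prefix, the next token is $0$ with probability $p_0\in[1/2,1)$ at a decision and with probability $1$ elsewhere. After the first $1$, all tokens are fair bits. The *progress* of a sequence is the number of decisions before its first $1$.

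The unique mode is $x^*=0^T$. Indeed, a sequence whose first $1$ is at $d_k$ has probability $p_0^{k-1}(1-p_0)2^{-(T-d_k)}<p_0^K$. Let $\rho$ be the probability that the proposal $q$ passes a decision. We can give $\rho$ any value in $[1/2,1)$ by choosing $p_0$.

The *greedy chain* accepts a proposal exactly when progress does not decrease.

**Lemma 5.1.** *For a suitable $\ell=O_\alpha(\log N)$, the probability that $N$ Metropolis-Hastings steps output $x^*$ is at least $1-1/N$ times that of the greedy chain with the same cuts. This also holds with blocks, provided each decision is at least $\ell$ positions before the end of its block.*

*Proof.* Let $Z_0=p_0^\alpha+(1-p_0)^\alpha\ge2^{1-\alpha}$. Consider sequences of the current length $L$, which contain $K'$ decisions. By (1), a sequence whose first $1$ is at $d_k$ has $W=Z_0^k\,2^{(1-\alpha)(L-d_k)}$. The all-zero sequence has $W=Z_0^{K'}$.

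Thus $W$ depends only on progress, and each unit of progress multiplies it by at least $2^{(\alpha-1)(\ell-1)}$. Choose $\ell$ so that this factor is at least $N^2$. Implement the acceptance tests with independent uniform variables. With probability at least $1-1/N$, independently of the greedy chain, all of them exceed $N^{-2}$. On that event the two chains coincide. ∎

**Theorem 5.1 (Sharpness).** *Fix $\alpha>1$, a number of blocks $M$, and $s>0$ with $s\ne1$. Let $N\to\infty$ through multiples of $M$, and put $D=\kappa_M^2N$. There are track models of length polynomial in $N$, with mode of surprisal $(s+o(1))\sqrt D$, on which Power Sampling outputs the mode with probability*

$$1-o(1)\quad\text{if }s<1,\qquad\qquad\exp\left(-\Big(\frac{(s-1)^2}{s}+o(1)\Big)\sqrt D\right)\quad\text{if }s>1.$$

*Proof.* Let $\rho=1-1/m$ for an integer $m\ge2$. Block $j$ has $K_j$ decisions and consists of $K_j+m$ chunks of equal length. Its $k$-th decision is the last token of chunk $m-1+k$. Taking $B=\ell\prod_j(K_j+m)$ makes every chunk length an integer of size at least $\ell$. By Lemma 5.1, it suffices to prove the lower bounds for the greedy chain.

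Suppose the first $j-1$ blocks are correct when stage $j$ begins. A cut falls in block $j$ with probability $1/j$. Given that it does, it keeps none of that block's decisions with probability $m/(K_j+m)$, and keeps each positive number of them with probability $1/(K_j+m)$. So if the progress within the block is $k<K_j$, a step increases it with probability at least

$$r_j=\frac{m\rho^{k+1}+\sum_{d=1}^k\rho^{d}}{j(K_j+m)}=\frac{m-1}{j(K_j+m)}.$$

This bound does not depend on $k$.

When a decision is drawn after an all-zero prefix for the first time, it fails with probability $1/m$, independently of the past. The chain stops at exactly these failures, and each requires one advancing step. Given the failures, the waits are independent geometric variables with parameter at least $r_j$. Stage $j$ therefore completes its block with probability at least

$$\Pr\big[\mathrm{Bin}(N/M,\ r_j)\ge\mathrm{Bin}(K_j,\ 1/m)\big],\tag{4}$$

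where the two binomials are independent.

Now take $m=N$, $n_j=\sqrt{N/(Mj)}$ and $K_j=\lceil smn_j\rceil$. Since $\sum_jn_j=\sqrt D$, the mode has surprisal $(s+o(1))\sqrt D$. The binomials in (4) have means $(1/s+o(1))n_j$ and $(s+o(1))n_j$, and their variances are at most their means. If $s<1$, Chebyshev's inequality shows that (4) tends to $1$ for each $j$.

If $s>1$, bound (4) below by the probability that both binomials equal $k=\lfloor n_j\rfloor$. By Stirling's formula, a binomial with success probability $o(1)$ and mean $(\mu+o(1))k$ equals $k$ with probability $\exp(k(1-\mu+\log\mu+o(1)))$. Multiplying over $\mu\in\{s,1/s\}$ and over $j$ gives $\exp(-(s+1/s-2+o(1))\sqrt D)$. Theorem 4.1 supplies the matching upper bound. ∎

Take $M=1$ and $s$ close to $1$. On a fixed-length model the mode has the smallest surprisal rate, so matching Power Sampling can require $e^{(1-o(1))\sqrt N}$ independent samples from $q$. Corollary 4.1 shows that $e^{(\sqrt2+o(1))\sqrt N}$ always suffice.

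For $s>1$, the success probability in Theorem 5.1 is $e^{(2-1/s+o(1))\sqrt D}\,q(x^*)$. Taking $s$ large shows that the exponent $2\sqrt D$ in Theorem 4.2 is optimal.

The decisions above are nearly deterministic, so independent sampling could do better by lowering its temperature. The next example removes that option.

**Corollary 5.1.** *Fix $\alpha>1$ and $0<\varepsilon<1$, and let $K=\lfloor(1-\varepsilon)\sqrt{2N}\rfloor$. There is a binary model of length $O(\sqrt N\log N)$ on which one-block Power Sampling outputs the mode with probability $1-o(1)$. On this model, $n$ independent samples at any positive temperatures contain the mode with probability at most $n2^{-K}$.*

*Proof.* Use the construction above with $M=1$, $m=2$ and $K_1=K$. Every next-token distribution is uniform on its support, so temperature has no effect and the mode has mass $2^{-K}$. The means in (4) are $N/(K+2)$ and $K/2$, whose ratio tends to $(1-\varepsilon)^{-2}>1$. Chebyshev's inequality finishes the proof. ∎

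No selection rule helps on this example, including selection by the surprisal rate of prefixes. Its exponent $\sqrt2\log2\approx0.98$ is within two percent of the limit in Theorem 4.1.

## 6 Investigating the Cut Schedule

A random cut is useful only if it lands just behind the frontier. This suggests moving the cut from left to right, as in Algorithm 1. Each step is a Metropolis-Hastings step that preserves $p_\alpha$. The algorithm generates about $NT/2$ tokens, as does one-block Power Sampling.

**Algorithm 1: Sweep Sampling**

1. Draw $x\sim q$.
2. For $i=1,\dots,N$:
   - Set $c=\lfloor iT/(N+2)\rfloor$ and draw $y\sim q(\cdot\mid x_{\le c})$.
   - Replace $x$ by $y$ with probability $\min\{1,W(y)/W(x)\}$.
3. Return $x$.

Both results below use the decreasing function $\varphi(u)=-\log(1-e^{-u})$ on $(0,\infty)$. Expanding the logarithm gives $\int_0^\infty\varphi=\sum_{k\ge1}k^{-2}=\pi^2/6$.

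**Proposition 6.1 (Sweep Performance).** *Fix $\alpha>1$ and $0<\varepsilon<1$. There are track models of length $O(N\log N)$, with mode of surprisal at least $(1-\varepsilon)\frac{\pi^2}{6}\frac N{\log N}$, on which Algorithm 1 outputs the mode with probability $1-o(1)$.*

*Proof.* Let $T=(N+2)\ell$, with decisions at $\ell,2\ell,\dots,(N+1)\ell$. Let $\rho=e^{-\delta}$, where $\delta=(1-\varepsilon)\pi^2/(6\log N)$. The mode has surprisal $(N+1)\delta$, and step $i$ keeps exactly $i$ decisions. By Lemma 5.1 we may analyze the greedy chain, generated as in (2).

Call $j\in\{1,\dots,N+1\}$ *covered* if $E_i\ge(j-i)\delta$ for some $0\le i<j$. If every $j$ is covered, then the progress after step $j-1$ is at least $j$. This follows by induction: steps $0,\dots,j-1$ are all on track, and the one that covers $j$ passes decision $j$. The chain then ends at the mode.

The index $j$ is uncovered with probability $P_j=\prod_{d=1}^j(1-e^{-d\delta})$. Fix a constant $L$ with $\int_0^L\varphi>(1-\varepsilon/2)\pi^2/6$. For $j\ge L/\delta$ and large $N$,

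$$P_j\le\exp\left(-\frac1\delta\int_\delta^L\varphi\right)\le N^{-(1-\varepsilon/2)/(1-\varepsilon)}=o(1/N).$$

Also $P_1\le\delta$ and $P_j\le2\delta^2$ for $j\ge2$, so the indices $j<L/\delta$ contribute at most $(1+2L)\delta$. Hence $\sum_jP_j=o(1)$. ∎

On these models the sweep takes $O(S\log S)$ steps, whereas Theorem 4.1 forces Power Sampling with any number of blocks to take $\Omega(S^2)$. No other schedule has a higher threshold than the sweep.

**Theorem 6.1 (No Free Lunch for Cut Schedules).** *Fix $\varepsilon>0$. Suppose a resampler chooses $c_1,\dots,c_N$, possibly at random, before generating any tokens. Then it finds a given sequence of surprisal at least $(1+\varepsilon)\frac{\pi^2}{6}\frac N{\log N}$ with probability $o(1)$, uniformly over proposals and schedules.*

*Proof.* Condition on the cuts and put $u_i=S_{c_i}$. Let $\bar S=(1+\varepsilon)\frac{\pi^2}{6}\frac N{\log N}$. By Lemma 4.1 and induction, the intervals $[u_i,u_i+E_i]$ for $0\le i\le N$ cover $[0,F_N]$. Success therefore requires them to cover $[0,\bar S]$.

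A point $t\notin\{u_0,\dots,u_N\}$ is uncovered with probability $e^{-\psi(t)}$, where $\psi(t)=\sum_{i:u_i<t}\varphi(t-u_i)$. We have $\int_0^\infty\psi=(N+1)\pi^2/6$. By Markov's inequality, the set of such $t\in[0,\bar S]$ with

$$\psi(t)\le\frac{\log N}{1+\varepsilon/2}$$

has measure $\Omega_\varepsilon(N/\log N)$. It therefore contains $J=\Omega_\varepsilon(N/\log^2N)$ points whose pairwise distances exceed $3\log N$.

Replace each $E_i$ by $\min\{E_i,3\log N\}$. This changes some interval with probability at most $(N+1)/N^3$. After truncation, the coverage of the $J$ points depends on disjoint sets of variables, so these events are independent. Each point is still uncovered with probability at least $N^{-1/(1+\varepsilon/2)}$. All of them are covered with probability at most $\exp(-JN^{-1/(1+\varepsilon/2)})=o(1)$. ∎

Adaptive cuts remove the remaining logarithm and no more. Lemma 4.1 gives $F_N\le E_0+\dots+E_N$, so every resampler fails with high probability at surprisal $(1+\varepsilon)N$. Conversely, take a track model with $\rho=e^{-\delta}$ and always cut just before the first $1$, as in the example of Azarmehr et al. (2026). The number of steps is a sum of $K$ independent geometric variables of mean $e^\delta-1$. For a small constant $\delta$, this is close to the surprisal $K\delta$.

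## 7 Discussion

The equivalence between best-of-$N$ and MCMC cannot be extended to all models, but its failure is limited. On fixed-length models, matching the surprisal rate of $N$ steps of Power Sampling takes $e^{\Theta(\sqrt N)}$ independent samples in the worst case. The square root comes from the random cuts. No acceptance rule or verifier removes it, while sweeping the cuts nearly squares the surprisal that can be overcome.

The results have limitations. The constants are exact for a single target sequence, but for arbitrary sets we only locate the one-block threshold between $\sqrt N$ and $\sqrt{2N}$. We do not show that the extra logarithm for variable lengths in Proposition 4.1 is necessary. Our examples are designed to favor resampling, so they neither contradict nor explain the experiments in which a few samples suffice. The sweep is optimal in the sense of Table 1, and we do not claim that it beats random cuts on every model. Whether it helps on trained models is an empirical question that we have not tested.

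## AI Use Statement

This paper, including its proofs, was written by an AI system.
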